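# Sun-Jafar-type Weak PIR with Colluding Servers Has Asymptotically Minimal Mutual Information Leakage, Uniformly in the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand et al. showed that time-sharing a direct download with a capacity-achieving scheme is optimal within the Sun-Jafar-type class of weak private information retrieval (WPIR) schemes, provided that the collusion ratio $T/N$ or the storage rate $K/N$ is below a threshold. We compare this trade-off with all schemes, linear or not, under mutual information leakage. Fix $N$ replicated servers of which any $T$ may collude, where $2\le T<N$, and let $M$ be the number of files. We prove that every scheme leaks at least a fraction $1-O(M^{-c})$ of what time-sharing leaks at the same rate, for some $c=c(N,T)>0$. The bound is uniform over all rates between the PIR capacity and $1$, and needs no threshold on $T/N$. Together with a construction, it shows that the largest possible relative saving is $M^{-\Theta(1)}$ as $M\to\infty$. The corresponding statement for non-colluding MDS-coded servers is false. For every fixed $M\ge2$, the minimum leakage just above capacity is quadratic in the rate gain for such servers, whereas it is linear under collusion.

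## I. Introduction

Private information retrieval (PIR) lets a client fetch one of $M$ files from $N$ servers while hiding the index of that file. The rate of a scheme is the file size divided by the expected download. Sun and Jafar found the largest rate, called the capacity, for replicated servers without collusion [1] and with $T$-collusion [2]. Banawan and Ulukus [3] found it for non-colluding servers that use an MDS code of dimension $K$. It equals $(1+q+\cdots+q^{M-1})^{-1}$, with $q=T/N$ or $q=K/N$ respectively.

Weak PIR (WPIR) exceeds this rate by leaking some information about the index. For non-colluding replicated servers, the schemes of [5]–[7] bias the random key of the Tian-Sun-Chen code [4]. Orvedal et al. [8] applied this idea to the MDS codes of [9], [10]. Lin et al. [5] proved converses for non-colluding replicated servers, under a restriction on the query and answer alphabets.

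Anand et al. [11] introduced the Sun-Jafar-type class, which contains the first $T$-collusion WPIR scheme. In [12] they proved that, under mutual information leakage ($\mathsf{MIL}$) and for $q\le0.79587$, the best member of the class time-shares a direct download with a perfectly private scheme. Within the class, MDS storage and collusion are the same problem, with $T$ in place of $K$. Converses for arbitrary schemes were left open in [12], and we know of none for its $T$-collusion model with $2\le T<N$.

This work determines how much of the $\mathsf{MIL}$ of time-sharing can be saved by leaving the class. Its contributions and organization are as follows.

- Sections II and III give the model and state the results.
- Theorem 1, proved in Section IV, shows that for $2\le T<N$ and every $M\ge2$ the leakage is at least linear in the download saved.
- Theorem 2, proved in Section V, is the main result. For fixed $2\le T<N$, no scheme saves more than a polynomially small (in $M$) fraction of the leakage at any rate. A polynomially small fraction can indeed be saved.
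- Theorem 3, proved in Section VI, shows that for non-colluding MDS-coded servers and fixed $M$, time-sharing is off by an unbounded factor near capacity. So $K$ and $T$ are not interchangeable outside the class.

Our starting point is the converse of [2]. Running such a converse with error terms for leakage goes back to [5], [13], and its equality conditions under perfect privacy were studied in [4], [14], [15]. What we need in addition is that every error term be *proportional to the leakage*. An additive error, even one exponentially small in $M$, would make the bound empty near capacity. Theorem 3 shows that such proportional bounds fail without collusion.

*Notations:* We write $[a:b]=\{a,\dots,b\}$ and $(x)_+=\max(x,0)$. The symbols $\log$ and $\ln$ denote the binary and natural logarithms, $h_b$ is the binary entropy in nats, and $\mathbf 1\{\cdot\}$ is an indicator.

## II. System Model and Review of Weak Sun-Jafar-type Schemes

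There are $M\ge2$ independent uniform files $W_1,\dots,W_M$, each of entropy $F$ bits. The desired index $\theta$ is uniform on $[1:M]$. The client sends discrete queries $Q=(Q_0,\dots,Q_{N-1})$, with $(\theta,Q)$ independent of the files. Server $l$ returns an answer $A_l$, which is any function of $Q_l$ and its stored data. As in [4], [5], the length of an answer is determined by its query. Correctness means $H(W_\theta\mid A_{[0:N-1]},Q,\theta)=0$. The rate is $R=F/\mathbb E[D]$, where $D$ is the total answer length in bits.

We consider two settings.

- **Collusion.** Every server stores all files, $2\le T<N$, and $q=T/N$.
- **MDS storage.** Each file is a matrix with $K$ columns over a finite field, where $1\le K<N$. Each row is encoded by a fixed linear MDS code of length $N$, and server $l$ stores coordinate $l$. Servers do not collude, and $q=K/N$.

Following [11], the leakage is

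$$\rho^{\mathsf{MIL}}=\binom NT^{-1}\sum_{|\mathcal T|=T}I(\theta;Q_{\mathcal T}),\tag{1}$$

with $T=1$ for MDS storage. Put $S=1+q+\cdots+q^{M-2}$. In both settings, perfect privacy is achievable at rate $(1+qS)^{-1}$ for a suitable alphabet and file length [2], [3].

A Sun-Jafar-type scheme draws a number $M'$ and runs the perfectly private scheme on the desired file and $M'$ random other files. If $M'=0$, it downloads the desired file directly. Taking $M'=0$ with probability $s\in[0,1]$, and $M'=M-1$ otherwise, gives the time-sharing trade-off

$$R_s=\frac1{1+(1-s)qS},\qquad \rho_{\mathsf{TS}}(s)=sq\log M.\tag{2}$$

This is the trade-off proved class-wise optimal in [12] for $q\le0.79587$.

## III. Problem Formulation and Main Results

Let $\rho^*_{\mathsf{col}}(s)$ and $\rho^*_{\mathsf{MDS}}(s)$ be the infimum of (1) over all correct schemes of rate at least $R_s$, with any file size, in the two settings. As $s$ runs from $0$ to $1$, the rate $R_s$ runs from the capacity to $1$.

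### A. Colluding servers

**Theorem 1.** For $2\le T<N$, $M\ge2$ and $s\in[0,1]$,

$$\rho^*_{\mathsf{col}}(s)\ge\frac{sq}{241N^3}.$$

**Theorem 2.** Let $2\le T<N$. There are positive constants $C,c,c'$, depending only on $N$ and $T$, such that the following hold for every $M\ge2$.

(a) For all $s\in[0,1]$,
$$\rho^*_{\mathsf{col}}(s)\ge(1-CM^{-c})\,\rho_{\mathsf{TS}}(s).$$

(b) For all $s\in[0,\frac12]$,
$$\rho^*_{\mathsf{col}}(s)\le(1-c'M^{-N/T})\,\rho_{\mathsf{TS}}(s).$$

Thus, for fixed $N,T$ and $M\to\infty$,

$$\sup_{0<s\le1}\left(1-\frac{\rho^*_{\mathsf{col}}(s)}{\rho_{\mathsf{TS}}(s)}\right)=M^{-\Theta(1)}.$$

Using Theorem 1 for small $M$, time-sharing is also within a factor depending only on $N,T$ of the minimum leakage, for every $M$ and every rate.

### B. MDS-coded servers

**Theorem 3.** For $1\le K<N$, $M\ge2$ and $s\in[0,1]$,

$$\tfrac12(sq)^2\le\rho^*_{\mathsf{MDS}}(s)\le\log\big(1+(N^{M-1}-1)s^2\big).$$

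For fixed $N$, $M$ and $K=T\ge2$, we therefore have $\rho^*_{\mathsf{col}}(s)=\Theta(s)$ and $\rho^*_{\mathsf{MDS}}(s)=\Theta(s^2)$. The two settings have equal PIR capacities and equal class-wise trade-offs, but different optimal trade-offs.

Theorem 3 is elementary and is included for this contrast. Its scheme biases the key of a code from [9], in the manner of [8]. A quadratic upper bound for $N=M=2$, $K=1$ already follows from [5, Example 1].

**Example 1.** Let $N=3$, $K=2$, $M=2$ and $s=0.1$, so that $R_s=5/8$. Time-sharing is class-wise optimal here [12] and leaks $1/15\approx0.067$ bits. The scheme of Theorem 3 leaks at most $\log1.02<0.029$ bits. $\square$

## IV. Proof of Theorem 1: A Linear Converse under Collusion

Fix a scheme of rate $R\ge R_s$. The download it saves, measured in files, is

$$\delta=1+qS-1/R\ \ge\ sqS.$$

We first write the converse of [2] with its slack and its leakage errors made explicit. We then show that, under collusion, the slack absorbs most of the errors.

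### A. A random ordering of the files

Let $\mathcal T$ be an independent uniform $T$-set of servers. Put $V=(\mathcal T,Q_{\mathcal T})$ and $\pi_k=\Pr(\theta=k\mid V)$. The mutual information between $\theta$ and $V$ in nats is $\mathsf I=\rho^{\mathsf{MIL}}\ln2$.

Under the measure $\mathsf P_0$, let $\sigma=(\sigma_1,\dots,\sigma_M)$ be an independent uniform ordering of the files. For $j\in[1:M]$, let $\mathsf P_j$ be $\mathsf P_0$ conditioned on $\sigma_j=\theta$. Write $\mathbb E_j$ for expectation under $\mathsf P_j$. These measures have the following properties.

- $\mathsf P_0$ is the average of $\mathsf P_1,\dots,\mathsf P_M$, and exchanging $\sigma_i$ with $\sigma_j$ maps $\mathsf P_i$ to $\mathsf P_j$.
- Under each of them, $(\theta,Q,\mathcal T)$ has its original law, and $\mathcal T$ is independent of $(\theta,Q,\sigma)$.
- The law of $(\theta,Q,\mathcal T,\sigma_1,\dots,\sigma_j)$ is the same under all $\mathsf P_i$ with $i>j$.

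Call a bounded random variable *local* if it is a function of $(V,\sigma)$. Put $p_j=M\pi_{\sigma_j}$. For local $X$,

$$\mathbb E_jX=\mathbb E_0[p_jX],\qquad\text{and}\qquad \varepsilon:=\mathbb E_0(\sqrt{p_j}-1)^2\le\mathbb E_0[p_j\ln p_j]=\mathsf I.\tag{3}$$

The inequality is the standard bound of squared Hellinger distance by divergence. The number $\varepsilon$ does not depend on $j$. The next lemma is proved in the Appendix.

**Lemma 1.** Let $X$ be local, $i,j\in[0:M]$ and $\eta\in(0,1]$.

(a) If $|X|\le\beta$, then $|\mathbb E_jX-\mathbb E_0X|\le\eta\,\mathbb E_0|X|+(1+1/\eta)\beta\varepsilon$.

(b) If $0\le X\le\beta$, then $\mathbb E_iX\le(1+\eta)\mathbb E_jX+12\beta\varepsilon/\eta$.

(c) If $X\ge0$ and every transposition of $\sigma$ changes $X$ by at most $\beta$, then $\mathbb E_iX\le3\,\mathbb E_jX+12\beta\varepsilon$.

### B. Entropies of the answers

Hold $Q$ and $\sigma$ at their realized values. For a set $\mathcal B$ of servers and $j\in[0:M]$, put

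$$y^j(\mathcal B)=H(A_{\mathcal B}\mid W_{\sigma_1},\dots,W_{\sigma_j})/F.$$

This is a random variable determined by $Q_{\mathcal B}$ and $\sigma$. It is nondecreasing and submodular in $\mathcal B$. Abbreviate

$$x_l^j=y^j(\{l\}),\qquad y^j=y^j(\mathcal T),\qquad z^j=y^j([0:N-1]),\qquad\Delta_j=y^{j-1}-y^j.$$

We use two facts.

- **(F1)** For $k\notin\mathcal J$, the quantity $I(W_k;A_{\mathcal B}\mid W_{\mathcal J})/F$ lies in $[0,1]$. It is nondecreasing in $\mathcal J$, since the files are independent. In particular, a transposition of $\sigma$ changes $y^j(\mathcal B)$ by at most $1$.
- **(F2)** Under $\mathsf P_j$ with $j\ge1$, correctness gives $z^{j-1}=1+z^j$. Also $z^M=0$ and $\mathbb Ez^0\le1/R$.

The next lemma, also proved in the Appendix, is where $T\ge2$ enters: a colluding set can compare the answers of two servers. A bar denotes the average over $\mathcal T$ alone.

**Lemma 2.** Let $2\le T<N$. Let $y$ be a nondecreasing submodular function on the sets of servers, with $y(\emptyset)=0$, singleton values $x_l$ and total value $z$. Define

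$$\mathrm{dep}=\sum_{l\in\mathcal T}x_l-y(\mathcal T),\qquad \mathrm{spr}=\frac1{T(T-1)}\sum_{l,l'\in\mathcal T}(x_l-x_{l'})_+,\qquad \varphi=y(\mathcal T)+\frac{\mathrm{spr}-\mathrm{dep}}{2N^2},$$

$$r=\sum_{l=0}^{N-1}|x_l-z/N|,\qquad g=\bar y-qz,\qquad\kappa=\frac1{4N^3}.$$

(a) We have $0\le\overline{\mathrm{dep}}\le N^2g$, $\quad\overline{\mathrm{spr}}\le z-\bar y+\overline{\mathrm{dep}}$, $\quad$ and $\quad r\le2N\,\overline{\mathrm{spr}}+N^2g$.

(b) For every $\mathcal T$, we have $|y(\mathcal T)-qz|\le r$ and $|\varphi-qz|\le2r$. Moreover, $0\le\varphi\le Tb+2\sum_l(x_l-b)_+$ for every real $b$.

(c) We have $qz+\kappa r\le\bar\varphi\le z$.

A superscript $j$ denotes these quantities for the function $y^j(\cdot)$. The variables $y^j$, $\mathrm{dep}^j$, $\mathrm{spr}^j$ and $\varphi^j$ are local.

For $j\in[1:M-1]$, let $\tilde y^j$ be the value of $y^j$ after exchanging $\sigma_j$ and $\sigma_{j+1}$. Put $Y_j=\tilde y^j-y^j$. Then $|Y_j|\le1$, $Y_j\le\Delta_j$ and $\mathbb E_0Y_j=0$. The error caused by leakage at step $j$ is

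$$\gamma_j=\mathbb E_jY_j=\mathbb E_{j+1}y^j-\mathbb E_jy^j.\tag{4}$$

The slack at step $j$ is $\xi_j=t_j+g_j$, where

$$t_j=\mathbb E_j(z^j-y^j)\ge0,\qquad g_j=\mathbb E_{j+1}(y^j-qz^j)\ge0.$$

Set $\xi_M=0$. By (F2),

$$\mathbb E_jz^j=\xi_j-\gamma_j+q(1+\mathbb E_{j+1}z^{j+1}),\qquad 1/R\ge1+\mathbb E_1z^1.$$

With $\Xi=\sum_{j=1}^{M-1}q^{j-1}\xi_j$, this gives

$$\delta+\Xi\le\sum_{j=1}^{M-1}q^{j-1}\gamma_j.\tag{5}$$

### C. Absorbing the errors

A transposition changes $\mathrm{dep}^j$ by at most $N$ and $\mathrm{spr}^j$ by at most $2$. We apply Lemma 2(a) and Lemma 1(c) alternately, using $N\ge3$:

$$\begin{aligned}
\mathbb E_j\,\mathrm{dep}^j&\le3N^2g_j+12N\varepsilon,\\
\mathbb E_j\,\mathrm{spr}^j&\le3N^2\xi_j+12N\varepsilon,\\
\mathbb E_{j+1}\mathrm{spr}^j&\le9N^2\xi_j+44N\varepsilon,\\
\mathbb E_{j+1}r^j&\le19N^3\xi_j+88N^2\varepsilon.
\end{aligned}\tag{6}$$

Consider the local variable $Z_j=y^j-q(1+y^{j+1})$. Under $\mathsf P_{j+1}$ it equals $(y^j-qz^j)+q(z^{j+1}-y^{j+1})$. Lemma 2(b), (6) and Lemma 1(c) with $\beta=2$ give

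$$\mathbb E_0|Z_j|\le57N^3\xi_j+3q\,\xi_{j+1}+90N^3\varepsilon.\tag{7}$$

Exchanging $\sigma_j$ and $\sigma_{j+1}$ leaves $y^{j+1}$ unchanged, so it changes $Z_j$ by exactly $Y_j$. Hence $\mathbb E_0|Y_j|\le2\,\mathbb E_0|Z_j|$, and

$$\sum_jq^{j-1}\mathbb E_0|Y_j|\le120N^3\,\Xi+180N^3S\varepsilon.$$

Bound each $\gamma_j$ in (5) by Lemma 1(a) with $\eta=1/(240N^3)$. The result is

$$\delta+\Xi/2\le241N^3S\varepsilon.\tag{8}$$

Since $\delta\ge sqS$ and $\varepsilon\le\mathsf I\le\rho^{\mathsf{MIL}}$, Theorem 1 follows. $\blacksquare$

## V. Proof of Theorem 2: Near-Optimality of Time-Sharing

We keep the notation of Section IV. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$ and $T$. For part (a) we may assume that $M$ exceeds such a constant, because the claim is trivial for bounded $M$ once $C$ is large.

The proof of (a) has four steps. Subsection A shows that a random file rarely has a noticeable effect on the answers. Subsection B deduces that, up to a small error, download is saved only when the posterior of $\theta$ is large. Subsection C shows that decoys, meaning other files that look like the desired one, are costly. Subsection D converts these facts into a bound on $\mathsf I$. Part (b) is proved in Subsection E.

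### A. A random file has little effect

Put

$$b=\frac1{N-T},\qquad B=Tb=\frac q{1-q},\qquad c_j=B(1-q^{M-j}).$$

Then $B=q(1+B)$, $c_j=q(1+c_{j+1})$ and $y^j-c_j=\sum_{i=j}^{M-1}q^{i-j}Z_i$. By (8), $\Xi=O(\varepsilon)$. So (7) and Lemma 1(c) give, for all $i\in[0:M]$ and $j\ge1$,

$$\mathbb E_i|y^j-c_j|=O(q^{-j}\varepsilon),\qquad\mathbb E_0|Y_j|=O(q^{-j}\varepsilon),\qquad|\gamma_j|=O(q^{-j/2}\varepsilon).\tag{9}$$

The last bound is Lemma 1(a) with $\eta=q^{j/2}$.

Let $u=\sum_l(x_l^1-b)_+$. By Lemma 2(b) and $c_1\le B=qNb$,

$$u\le r^1+(z^1-Nb)_+\le r^1+\big(r^1+|y^1-c_1|\big)/q.$$

The variable $u$ has the same law under every $\mathsf P_j$ with $j\ge2$. Hence (6) and (9) give

$$\mathbb E_ju=O(\varepsilon)\qquad(j\ge2).\tag{10}$$

The bounds in (9) deteriorate exponentially in $j$. The next lemma removes this loss for all deviations that are not exponentially small.

**Lemma 3.** There is $c_0=c_0(N,T)>0$ such that the following hold with $n=\lfloor c_0M\rfloor$ and $\tau=2q^{2n}$:

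$$\mathbb E_i\big(|y^j-B|-\tau\big)_+=O(\varepsilon)\qquad(0\le i\le M,\ 1\le j<n),\tag{11}$$

$$\mathbb E_0Y_j^2=O(\varepsilon/M)\qquad(1\le j\le n/2).\tag{12}$$

*Proof.* Put $a=\kappa/2$ and $\Gamma=1+2/\kappa$. For $w>0$ define

$$\Psi_w(x)=\int_0^{(x)_+}\min(1,wt^a)\,dt.$$

This function is convex, nondecreasing and 1-Lipschitz. It satisfies

$$(x-w^{-1/a})_+\le\Psi_w(x)\le w(x)_+^{1+a},\qquad\Psi_w(qx)=q\Psi_{wq^a}(x),$$

and $\Psi_w(tx)\le t^{1+a}\Psi_w(x)$ for $t\ge1$.

**Step (i): one level.** We claim that for $1\le j<M$, $w>0$ and $\tau'\ge0$,

$$\mathbb E_j\Psi_w(B-z^j-\Gamma\tau')\le q^{1-a/2}\,\mathbb E_{j+1}\Psi_{wq^a}(B-z^{j+1}-\tau')+O(\varepsilon).\tag{13}$$

Fix $(\theta,Q,\sigma)$ with $\sigma_{j+1}=\theta$. Write $r=r^j$ and

$$v=B-\varphi^j+2u,\qquad v_0=B-qz^j+2u=q(B-z^{j+1})+2u.$$

Since $x_l^j\le x_l^1$, Lemma 2(b) and (c) give $0\le v\le v_0+2r$ and $\bar v\le v_0-\kappa r$. Hence $\kappa r\le v_0$ and $v\le\Gamma v_0$.

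If $v_0\le\tau'$, then $\Psi_w(v-\Gamma\tau')=0$. Otherwise let $\alpha=1-\tau'/v_0$, so that $v-\Gamma\tau'\le\alpha v$. Convexity and the scaling inequality give

$$\Psi_w(\alpha v)\le\frac v{v_0+2r}\Psi_w\big(\alpha(v_0+2r)\big)\le\frac v{v_0}\Big(1+\frac{2r}{v_0}\Big)^a\Psi_w(v_0-\tau').$$

The average over $\mathcal T$ of the factor in front of $\Psi_w(v_0-\tau')$ is at most $(1-\kappa r/v_0)(1+\kappa r/v_0)\le1$. In both cases, therefore,

$$\overline{\Psi_w(B-\varphi^j-\Gamma\tau')}\le\Psi_w(v_0-\tau')\le q\Psi_{wq^a}(B-z^{j+1}-\tau')+2u.$$

Take the expectation under $\mathsf P_{j+1}$ and use (10). The variable under the bar is local and lies in $[0,B]$. So Lemma 1(b), with $1+\eta=q^{-a/2}<2$, bounds its expectation under $\mathsf P_j$ by the right side of (13). Jensen's inequality and $\bar\varphi^j\le z^j$ now give (13).

**Step (ii): iteration.** Let $n'=n+4n/a=(1+32N^3)n$. For $j\in[n:n']$ put

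$$w_j=q^{-n+a(j-n)},\qquad\tau_j=\Gamma^{n'-j}Bq^{M-n'},\qquad\Phi_j=\mathbb E_j\Psi_{w_j}(B-z^j-\tau_j).$$

Choose $c_0$ so small that $n'\le M$ and $\tau_n\le q^{2n}$ for all large $M$.

At level $n'$ we have $w_{n'}=q^{3n}$ and $B-z^{n'}-\tau_{n'}\le c_{n'}-y^{n'}\le B$. So (9) gives $\Phi_{n'}=O(q^{3n-n'}\varepsilon)$. Iterating (13),

$$\Phi_n\le q^{(1-a/2)(n'-n)}\Phi_{n'}+O(\varepsilon)=q^{n'-3n}\Phi_{n'}+O(\varepsilon)=O(\varepsilon).$$

As $w_n^{-1/a}\le q^{2n}$, it follows that $\mathbb E_n(B-z^n-\tau)_+=O(\varepsilon)$. Under $\mathsf P_n$,

$$y^{n-1}\ge z^{n-1}-\sum_{l\notin\mathcal T}x_l^{n-1}\ge1+z^n-(N-T)b-u=z^n-u.$$

By (9), (10) and Lemma 1(c), the local variable

$$X=(y^1-B)_++(B-y^{n-1}-\tau)_+$$

therefore has expectation $O(\varepsilon)$ under every $\mathsf P_i$. Since $y^1\ge y^j\ge y^{n-1}$ for $1\le j<n$, this proves (11).

**Step (iii): the variance.** The $\Delta_i$ are nonnegative, so

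$$\sum_{i=2}^{n-1}(\Delta_i-\tau)_+\le(y^1-y^{n-1}-\tau)_+\le X.$$

By (F1), $\mathbb E_0(\Delta_i-\tau)_+$ is nondecreasing in $i$. Hence $\mathbb E_0(\Delta_j-\tau)_+=O(\varepsilon/M)$ for $j\le n/2$.

Under $\mathsf P_0$, the variable $Y_j$ is the difference of two nonnegative variables, each distributed as $\Delta_j$. Also $Y_j^2\le\tau|Y_j|+(|Y_j|-\tau)_+$. With (9), we obtain

$$\mathbb E_0Y_j^2=O(\tau q^{-j}\varepsilon+\varepsilon/M)=O(\varepsilon/M).\qquad\blacksquare$$

### B. Only large posteriors save download

Define

$$U=\{k:\pi_k\ge M^{-1/2}\},\qquad\lambda=\Pr(\theta\in U),\qquad\zeta=M^{-1/4}\varepsilon.$$

We have $\lambda=\mathbb E_0[p_j\mathbf 1\{p_j\ge\sqrt M\}]$, and $p\le4(\sqrt p-1)^2$ for $p\ge4$. Thus

$$\lambda\le4\varepsilon,\qquad\mathbb E|U|\le\sqrt M\,\lambda.\tag{14}$$

Let $1\le j\le n/2$, and let $X$ be local with $\mathbb E_0X=0$ and $|X|\le3|Y_j|$. Then

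$$\mathbb E_jX=\mathbb E_j[X\mathbf 1\{\theta\in U\}]+O(\zeta).\tag{15}$$

To see this, split $\mathbb E_jX=\mathbb E_0[(p_j-1)X]$ into two parts. Where $p_j<\sqrt M$, we have $|p_j-1|\le2M^{1/4}|\sqrt{p_j}-1|$. This part is $O(\zeta)$ by the Cauchy-Schwarz inequality and (12). The other part differs from $\mathbb E_j[X\mathbf 1\{\theta\in U\}]$ by at most $3\,\mathsf P_0(p_j\ge\sqrt M)\le3\lambda/\sqrt M$.

Let $J=\lceil M^{1/4}\rceil$. The number $\mu_k=\mathbb E_0[\Delta_J\mid V,\sigma_J=k]\in[0,1]$ measures the effect of file $k$ on the answers of $\mathcal T$. Put

$$G=\mathbb E\sum_{k\in U}\pi_k\mu_k,\qquad G'=\mathbb E\sum_{k\in U}(1-\pi_k)\mu_k.$$

Here $G$ is the contribution of the desired file and $G'$ is that of the decoys.

For $j\le J$, the inequality $Y_j\le\Delta_j$, (F1) and (15) give

$$\gamma_j\le\mathbb E_J[\Delta_J\mathbf 1\{\theta\in U\}]+O(\zeta)=G+O(\zeta).$$

By (9), the terms of (5) with $j>J$ sum to $O(q^{J/2}\varepsilon)=O(\zeta)$. Therefore

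$$(1-q)\delta\le G+O(\zeta).\tag{16}$$

### C. Decoys are costly

**Lemma 4.** There is $C_1=C_1(N,T)\ge1$ such that

$$G'\le C_1\big(\lambda-(1-q)\delta\big)+O(\zeta).\tag{17}$$

*Proof.* We rerun the recursion behind (5), after discarding the exponentially small deviations that (11) does not control. Put $m=\lfloor n/4\rfloor$.

**Step (i): a cutoff.** Let $\Lambda=\ln(1/\sqrt\tau)$, which is $\Omega(M)$. Define $\omega(t)=0$ for $t\le2\tau$, $\omega(t)=1$ for $t\ge2\sqrt\tau$, and $\omega(t)=\Lambda^{-1}\ln\frac t{2\tau}$ in between. The function $\chi(x)=x\,\omega(|x|)$ is nondecreasing and $(1+1/\Lambda)$-Lipschitz. It satisfies

$$|\chi(x)-x|\le2\sqrt\tau,\qquad|\chi(x)|\le2(|x|-\tau)_+.$$

It is also nearly linear on every interval $[-t,t]$:

$$|\chi(x)-x\,\omega(t)|\le2(t-\tau)_+/\Lambda\qquad(|x|\le t).\tag{18}$$

Indeed, the left side vanishes if $t\le2\tau$. Otherwise it is at most $|x|\ln(t/|x|)/\Lambda\le t/\Lambda$.

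For $j\in[1:M-1]$ put

$$f_j=\mathbb E_M(c_j-y^j),\qquad\hat f_j=\mathbb E_M\chi(B-y^j),\qquad\hat\gamma_j=\mathbb E_j\big[\chi(B-y^j)-\chi(B-\tilde y^j)\big].$$

In the first two definitions, $\mathbb E_M$ may be replaced by $\mathbb E_{j+1}$. Replacing it by $\mathbb E_j$ gives $f_j+\gamma_j$ and $\hat f_j+\hat\gamma_j$ respectively. For $j\le2m$, the properties of $\chi$ together with (11), (14) and (15) give

$$|\hat f_j|=O(\varepsilon),\qquad\hat\gamma_j\le\lambda+O(\zeta),\qquad|\gamma_j-\hat\gamma_j|=O(\zeta).\tag{19}$$

**Step (ii): the two recursions.** Fix $(\theta,Q,\sigma)$ with $\sigma_{j+1}=\theta$. We have $Z_j=q(B-y^{j+1})-(B-y^j)$. Its average $\bar Z_j$ is nonnegative, because $\bar y^j\ge qz^j$ and $y^{j+1}\le z^{j+1}$. With $f_M=\gamma_M=0$, this gives

$$0\le\mathbb E_{j+1}Z_j=q(f_{j+1}+\gamma_{j+1})-f_j.\tag{20}$$

Now let $j<2m$. Let $t$ be the largest value of $|B-y^j|$ or $|B-y^{j+1}|$ over all $T$-sets. By (18),

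$$q\,\overline{\chi(B-y^{j+1})}-\overline{\chi(B-y^j)}=\omega(t)\bar Z_j+O\big((t-\tau)_+/M\big).$$

There are only $\binom NT$ sets, so (11) gives $\mathbb E_{j+1}(t-\tau)_+=O(\varepsilon)$. Since $0\le\omega(t)\bar Z_j\le\bar Z_j$,

$$-O(\zeta)\le q(\hat f_{j+1}+\hat\gamma_{j+1})-\hat f_j\le q(f_{j+1}+\gamma_{j+1})-f_j+O(\zeta).\tag{21}$$

Iterate the left inequality of (21) from level $m$ to level $2m$. By (19) and $\sum_{i\ge1}q^i=B$,

$$\hat f_m\le B\lambda+O(\zeta).$$

The right inequality of (21), with (19), gives $f_j-\hat f_j\le q(f_{j+1}-\hat f_{j+1})+O(\zeta)$. By (20) and (9),

$$f_m\le\sum_{j>m}q^{j-m}\gamma_j=O(q^{-m/2}\varepsilon).$$

Iterating from level $1$ to level $m$ therefore gives $f_1\le\hat f_1+O(\zeta)$. Consequently,

$$\delta\le c_1-\mathbb E_1z^1\le f_1+\gamma_1\le\hat f_1+\lambda+O(\zeta).$$

Combining the bounds on $\hat f_m$ and $\hat f_1$, we get

$$\hat f_m-\hat f_1\le\frac{\lambda-(1-q)\delta}{1-q}+O(\zeta).\tag{22}$$

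**Step (iii): the decoys.** By the definition of $G'$,

$$G'=M\,\mathbb E_0[\Delta_J\mathbf 1\{\sigma_J\in U,\ \sigma_J\ne\theta\}]=\sum_{i\in[1:M],\,i\ne J}\mathbb E_i[\Delta_J\mathbf 1\{\sigma_J\in U\}].$$

Each term with $i<J$ is at most $\mathbb E|U|/(M-1)$. By (14), these terms sum to $O(\zeta)$. The terms with $i>J$ are all equal. Thus

$$G'\le M\,\mathbb E_M[\Delta_J\mathbf 1\{U\ne\emptyset\}]+O(\zeta).$$

Under $\mathsf P_M$, the entries $\sigma_1,\dots,\sigma_{M-1}$ are exchangeable given $(\theta,V)$. So (F1) shows that $\mathbb E_M[\Delta_i\mathbf 1\{U\ne\emptyset\}]$ is nondecreasing for $i<M$. Hence

$$\begin{aligned}
(m-J)\,\mathbb E_M[\Delta_J\mathbf 1\{U\ne\emptyset\}]&\le\mathbb E_M[(y^1-y^m)\mathbf 1\{U\ne\emptyset\}]\\
&\le\hat f_m-\hat f_1+4\sqrt\tau\,\mathbb E|U|.
\end{aligned}$$

The second line uses that $\chi$ is nondecreasing and within $2\sqrt\tau$ of the identity. Its last term is $O(\zeta)$ by (14). Since $m-J=\Omega(M)$, (22) gives (17). $\blacksquare$

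### D. Completing the proof of part (a)

Put $\pi_U=\sum_{k\in U}\pi_k$. The function $(1-x)\ln(1-x)$ is convex and vanishes at $0$, so it is superadditive. With the log-sum inequality, this gives

$$\sum_{k\notin U}\pi_k\ln(M\pi_k)\ge(1-\pi_U)\ln(1-\pi_U)\ge\sum_{k\in U}(1-\pi_k)\ln(1-\pi_k).$$

Therefore

$$\mathsf I=\mathbb E\sum_k\pi_k\ln(M\pi_k)\ge\mathbb E\sum_{k\in U}\big[\pi_k\ln M-h_b(\pi_k)\big].\tag{23}$$

Let $\eta=1/(4C_1)$. For large $M$, every $\pi\in[M^{-1/2},1]$ and $\mu\in[0,1]$ satisfy

$$\pi\ln M-h_b(\pi)\ge\Big[\frac{\pi(1+3\mu)}4-\eta(1-\pi)\mu\Big]\ln M-2\pi M^{-\eta}.\tag{24}$$

The inequality is affine in $\mu$, so it suffices to check $\mu=0$ and $\mu=1$.

- If $\mu=0$, use $h_b(\pi)\le\pi(1+\ln\frac1\pi)\le\frac34\pi\ln M$.
- If $\mu=1$ and $\pi<\frac12$, use $h_b(\pi)\le\ln2\le\frac\eta2\ln M$.
- If $\mu=1$ and $\pi\ge\frac12$, use Gibbs' inequality in the form $h_b(\pi)\le(1-\pi)\eta\ln M+\ln(1+M^{-\eta})$.

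Insert (24) into (23), and then use (14), (16) and (17). The terms in $\lambda/4$ cancel, and $\eta\le\frac14$, so

$$\frac{\mathsf I}{\ln M}\ge\frac{\lambda+3G}4-\eta G'-O(M^{-\eta}\varepsilon)\ge(1-q)\delta-O(M^{-\eta}\varepsilon).$$

Finally, $\varepsilon\le\mathsf I$ and $(1-q)\delta\ge sq(1-q^{M-1})$. Hence

$$\mathsf I\,\big(1+O(M^{-\eta}\ln M)\big)\ge sq\,(1-q^{M-1})\ln M.$$

This proves part (a) with $c=\eta/2$. $\blacksquare$

### E. Proof of part (b)

We add a rare decoy to the direct download. Dummy requests were used earlier for differentially private retrieval [16]. Put

$$\nu=\frac{T(N-T)}{N(N-1)},\qquad\eta=\frac q2M^{-1/(\nu S)},\qquad p=\frac s{1-\eta/(qS)}.$$

Since $s\le\frac12$ and $\eta\le q/2$, we have $p\le1$.

With probability $1-p$, the client runs the perfectly private scheme of [2]. Otherwise it uses the *direct mode*, in which it picks a uniform ordered pair of distinct servers. It asks the first for $W_\theta$. With probability $\eta$, it also asks the second for a uniformly chosen other file, in the same format. All remaining servers receive a null query. The expected download, in files, is

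$$(1-p)(1+qS)+p(1+\eta)=1/R_s.$$

The mode is independent of $\theta$, and revealing it can only increase the leakage. In the direct mode, the set $\mathcal T$ sees

- both requests, with probability $\eta(q-\nu)$;
- only the true request, with probability $\alpha=q-\eta(q-\nu)\ge\nu$;
- only the decoy, with probability $\eta\nu$.

Otherwise it sees no request and learns nothing. If it sees a single request, the requested file has posterior $\alpha/(\alpha+\eta\nu)$, and the other files share the rest equally. The leakage of the direct mode, in nats, is thus at most

$$\eta(q-\nu)\ln M+\alpha\ln\frac{M\alpha}{\alpha+\eta\nu}+\eta\nu\ln\frac{M\eta\nu}{(M-1)(\alpha+\eta\nu)}\le q\ln M+\eta\nu\ln(2\eta).$$

By the choice of $\eta$, the right side equals $\big(1-\frac\eta{qS}\big)q\ln M-\eta\nu\ln\frac1q$. Multiplying by $p\ge s$ gives

$$\mathsf I\le sq\ln M-s\eta\nu\ln(1/q).$$

We have $\nu S=\frac T{N-1}(1-q^{M-1})$, and $q^{M-1}\ln M$ is bounded. So $\eta=\Omega(M^{-(N-1)/T})$. As $\ln M\le TM^{1/T}$, the relative saving is $\Omega(M^{-N/T})$. $\blacksquare$

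## VI. Proof of Theorem 3: A Quadratic Law for MDS Storage

**Converse.** Use Section IV with $\mathcal T=\{l\}$ a uniform single server, and redefine $y^j=Kx_l^j$. A server's share of one file has entropy $F/K$, so $|Y_j|\le1$ still holds. Subadditivity gives $\bar y^j\ge qz^j$.

Given any set of files, the contents of any $K$ servers are independent. For fixed queries the same is true of their answers, so $\bar y^j\le z^j$. Hence $\Xi\ge0$, and (5) remains valid. By Pinsker's inequality,

$$\gamma_j\le\mathbb E_0|p_j-1|\le\sqrt{2\mathsf I}.$$

So $sqS\le\delta\le S\sqrt{2\mathsf I}$, and $\rho^{\mathsf{MIL}}\ge\mathsf I\ge\frac12(sq)^2$.

**Construction.** We use the cyclic queries of [9]. Each file has $N-K$ rows, labelled $K,\dots,N-1$ in $\mathbb Z_N$. The labels $0,\dots,K-1$ denote all-zero dummy rows.

The client draws a key $\mathbf k\in\mathbb Z_N^M$ and sends $\mathbf k+l\,\mathbf e_\theta$ to server $l$, where $\mathbf e_\theta$ is the unit vector. A server that receives $\mathbf h$ computes $K$ sums. For $t\in[0:K-1]$, sum $t$ adds up its coded symbols of row $h_i+t$ of file $i$, over all $i$. The server returns those sums that involve at least one non-dummy row.

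Fix $t$. The undesired files contribute the coordinates of a single codeword to the $N$ sums. At exactly $K$ servers the desired row is a dummy, so these servers determine that codeword; an omitted sum is known to be zero. After subtracting the codeword, the client has coordinate $d-k_\theta-t$ of each non-dummy row $d$ of $W_\theta$. As $t$ varies, it obtains $K$ distinct coordinates of every row, and decodes.

The key is drawn as follows.

- With probability $1-s$, it is uniform. Each sum is then omitted with probability $q^M$, so the expected download is $\frac{NK(1-q^M)}{K(N-K)}=1+qS$ files.
- With probability $s$, it is a uniform multiple of $\mathbf e_\theta$. All undesired rows are then dummies, and exactly one file is downloaded.

The rate is therefore $R_s$. Given $\theta$, each query is uniform on $\mathbb Z_N^M$ with probability $1-s$, and uniform on a set of $N$ points otherwise. The $\chi^2$-divergence of this law from the uniform law is $(N^{M-1}-1)s^2$. The mutual information is at most the average Kullback-Leibler divergence from the uniform law, which is at most $\log(1+\chi^2)$. $\blacksquare$

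## VII. Conclusion

For fixed $2\le T<N$, arbitrary schemes improve the $\mathsf{MIL}$ of the time-sharing trade-off of [11], [12] by at most a polynomially small fraction in $M$, uniformly in the rate. Some polynomially small improvement is possible. For non-colluding MDS-coded servers and any fixed $M$, the same trade-off is improved by an unbounded factor near capacity.

We have not optimized the constants, and Theorem 2(a) is informative only when $M$ is very large compared with $N$. The exponents in parts (a) and (b) of Theorem 2 do not match. The true exponent and the exact trade-off for finite $M$ remain open. Maximal leakage is not treated here.

## Appendix: Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.**

(a) For $p\ge0$, let $h=|\sqrt p-1|$. Then $|p-1|\le2h+h^2\le\eta+(1+1/\eta)h^2$. Take $p=p_j$, multiply by $|X|$ and use (3).

(b) Apply (a) with $\eta/3$ to both $i$ and $j$:

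$$\mathbb E_iX\le(1+\tfrac\eta3)\mathbb E_0X+4\beta\varepsilon/\eta,\qquad(1-\tfrac\eta3)\mathbb E_0X\le\mathbb E_jX+4\beta\varepsilon/\eta.$$

Combine these, using $(1+\frac\eta3)/(1-\frac\eta3)\le1+\eta\le2$.

(c) Let $i,j\ge1$. Exchanging $\sigma_i$ and $\sigma_j$ gives $\mathbb E_i(X-\beta)_+\le\mathbb E_jX$. Part (b) with $\eta=1$ gives $\mathbb E_i\min(X,\beta)\le2\,\mathbb E_jX+12\beta\varepsilon$. Add the two inequalities. The cases $i=0$ and $j=0$ follow by averaging. $\blacksquare$

**Proof of Lemma 2.**

(a) Let $d_t$ be the average of $y$ over $t$-sets minus its average over $(t-1)$-sets. As in Han's inequality [17], submodularity gives $d_1\ge\cdots\ge d_N$. Since $q(N-T)=(1-q)T$,

$$g=(1-q)\sum_{t\le T}d_t-q\sum_{t>T}d_t\ge(1-q)\sum_{t\le T}(d_t-d_T)\ge\frac{d_1-d_T}N.$$

Hence $0\le\overline{\mathrm{dep}}=\sum_{t\le T}(d_1-d_t)\le N(T-1)g$, which gives the first bound.

Next choose $l\in\mathcal T$ and $l'\notin\mathcal T$ uniformly, and let $\mathcal T'$ be $\mathcal T$ with $l$ replaced by $l'$. Then

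$$x_{l'}-x_l=y(\mathcal T')+\mathrm{dep}(\mathcal T')-y(\mathcal T)-\mathrm{dep}(\mathcal T)\le z-y(\mathcal T)+\mathrm{dep}(\mathcal T').$$

The right side is nonnegative, $\mathcal T'$ is a uniform $T$-set, and $(l,l')$ is a uniform ordered pair of distinct servers. Taking positive parts and averaging gives the second bound.

Let $x_*$ be the mean of the $x_l$. Then

$$\sum_l|x_l-x_*|=2\sum_l(x_l-x_*)_+\le\frac2N\sum_{l,l'}(x_l-x_{l'})_+\le2N\,\overline{\mathrm{spr}}.$$

Also $0\le Nx_*-z=(g+\overline{\mathrm{dep}})/q\le NTg/q=N^2g$. Adding these gives the third bound.

(b) Subadditivity gives

$$z-\sum_{l\notin\mathcal T}x_l\le y(\mathcal T)\le\sum_{l\in\mathcal T}x_l.$$

So $|y(\mathcal T)-qz|\le r$ and $0\le\mathrm{dep}\le\sum_lx_l-z\le r$. Since also $0\le\mathrm{spr}\le r$, we get $|\varphi-qz|\le2r$. Monotonicity gives $\mathrm{dep}\le(T-1)y(\mathcal T)$, so $\varphi\ge0$. Finally $\mathrm{spr}\le\sum_{l\in\mathcal T}|x_l-b|$, and so

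$$\varphi-Tb\le\sum_{l\in\mathcal T}\big(x_l-b+|x_l-b|\big)\le2\sum_l(x_l-b)_+.$$

(c) The second bound of (a) gives $\bar\varphi\le\bar y+(z-\bar y)/(2N^2)\le z$. The first and third bounds give

$$\bar\varphi-qz\ge\frac g2+\frac{\overline{\mathrm{spr}}}{2N^2}\ge\kappa r.\qquad\blacksquare$$
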